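# Necessary and sufficient conditions for predefined-time stabilization of perturbed linear systems by memoryless output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying output injection can make a perturbed chain of integrators fixed-time stable, with a user-defined bound on its settling time, when every state equation may be corrected. We determine all linear time-invariant systems $\dot x=Ax+Bu+D\delta$, $y=Cx$, with a known bound on $\delta$, for which every such deadline can be met by a memoryless law $u=H(y,t)$ that is bounded in time for bounded $y$. The system must be controllable and strongly observable, the disturbance must be matched, and $CB$ must be nonzero. A system with one input, one output and at least two states must also satisfy $(CB)(CA^2B)<(CAB)^2$. These conditions are necessary even for discontinuous laws. They are sufficient for global and exact convergence, uniformly in the initial time. As consequences, one controller state suffices under the first three conditions, and exact predefined-time differentiators of any order need only two correction terms.

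**Index Terms:** Fixed-time stability, predefined time, static output feedback, time-varying gains, online differentiators.

## I. Introduction

Algorithms that converge within a time chosen by the designer are needed wherever estimation or control faces a deadline [2]–[4]. Aldana-López, Gómez-Gutiérrez, Angulo and Defoort [1] asked for a general way to obtain them for perturbed systems of high order. They added to a chain of integrators a correction depending only on the output and on time, and showed how to impose an Upper Bound on the Settling Time (*UBST*). Their gains are bounded when the design starts from a fixed-time algorithm with a known *UBST*. The construction uses the scaling symmetry of the chain and the freedom to correct every equation. Which systems can be treated without these two features? A recent review lists the related question of which deadlines a plant can meet as open [5].

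Three lines of work bear on this question. First, observers and differentiators with full output injection have been designed with singular gains [4], with bounded time-varying gains [6], and with bi-homogeneous corrections [7]. Singular gains are known to be fragile under measurement noise [8].

Second, general plants have been stabilized in finite time by output feedback *with memory*. The memory is a dynamic compensator [9], a bank of differentiators [10], a sample-and-hold device [11], [12], or, most recently, a set of artificial delays [13], [14].

Third, memoryless linear gains $u=K(t)y$ are the subject of Brockett's stabilization problem [15]–[17]. That problem concerns asymptotic stability and has neither a deadline nor a disturbance.

In this paper, we characterize the linear time-invariant systems that can meet every deadline by memoryless output feedback with bounded gains. The criterion consists of five algebraic conditions. Under them, we construct a time-periodic law that brings every initial state to the origin on time and holds it there despite the disturbance. The main step is to store a number in one measured coordinate of the plant, at an arbitrarily small amplitude and protected from the disturbance.

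Several ingredients are borrowed. Pinning by a fine periodic force is the mechanism of the Prandtl–Tomlinson model of friction. Limits of fast conjugations come from geometric control [18], the counting of sign changes from cyclic feedback systems [19], and the use of shrinking time slots from [20]. We also use generalized holds [11] and a stepwise form of the time scaling in [1].

Section II states the problem and the results. Section III applies them to differentiators and low-order controllers. Section IV discusses limitations. The proofs are in the appendix.

**Notation:** $|\cdot|$ is the Euclidean or induced norm, and $\|\cdot\|$ is the supremum norm in time. Linear functionals are row vectors. $\operatorname{sat}_R$ is the projection onto the ball of radius $R$, and $\operatorname{dz}_R(y)=y-\operatorname{sat}_R(y)$. The vectors $e_i$ form the standard basis. $A_0$ is the matrix with ones on its superdiagonal and zeros elsewhere.

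## II. Problem statement and main results

### A. Fixed-time stability

Consider
$$\dot x=Ax+Bu+D\delta(t),\qquad y=Cx,\qquad u=H(y,t),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. Without loss of generality, $B$ has full column rank and $C$ has full row rank. The disturbance is measurable and satisfies $|\delta(t)|\le L$ for a known $L>0$. The unperturbed case is $D=0$. Solutions are understood in the sense of Filippov [21] and need not be unique.

**Definition 1.** System (1) is *fixed-time stable with UBST* $T_c$ if its origin is Lyapunov stable, uniformly in the initial time and the disturbance, and every solution starting at any $t_0\ge0$ extends to $[t_0,\infty)$ and vanishes for $t\ge t_0+T_c$.

**Definition 2.** A measurable law $H$ has *bounded gains* if $\sup\{|H(y,t)|:|y|\le R,\ t\ge0\}<\infty$ for every $R$.

Definition 2 covers a bounded time-varying gain multiplying a locally bounded nonlinearity, as in [1], and excludes singularities in time. It does not bound $|H(y,t)|/|y|$, since such a bound would rule out finite-time convergence [22].

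### B. Problem statement

We say that $(A,B,C,D)$ *meets every deadline* if, for each $T_c>0$, some law with bounded gains makes (1) fixed-time stable with *UBST* $T_c$. The problem is to decide which systems have this property. The setting of [1] is $A=A_0$, $B=I$, $C=e_1^T$, $D=e_n$.

### C. Main results

The criterion consists of the following conditions.

- **(C1)** $(A,B)$ is controllable.
- **(C2)** $(A,D,C)$ is strongly observable [23]: no nonzero subspace $\mathcal V\subseteq\ker C$ satisfies $A\mathcal V\subseteq\mathcal V+\operatorname{im}D$.
- **(C3)** $\operatorname{im}D\subseteq\operatorname{im}B$.
- **(C4)** $CB\ne0$.
- **(C5)** If $n_u=n_y=1<n$, then $(CB)(CA^2B)<(CAB)^2$.

Condition (C2) implies observability, and reduces to it when $D=0$.

**Theorem 1.** *The system $(A,B,C,D)$ meets every deadline if and only if (C1)–(C5) hold. In that case, $H$ can be chosen periodic in $t$ and continuous in $y$ for $y\ne0$.*

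The obstructions remain if the goal is weakened to local, approximate convergence.

**Proposition 1.** *Suppose that one of (C1), (C2), (C4), (C5) fails. Then there is $T_0>0$ with the following property. For each $\rho>0$ there is $\varepsilon>0$ such that no law with bounded gains takes all solutions with $|x(0)|\le\rho$ to $|x(T)|\le\varepsilon$ at a common time $T\le T_0$. If (C1), (C2) or (C4) fails, then $T_0$ is arbitrary.*

In [1], a common settling time for all trajectories is obtained with an unbounded gain. Without disturbances, it is compatible with bounded gains.

**Proposition 2.** *Let $D=0$ and let (C1)–(C5) hold. The law in Theorem 1 can be chosen continuous in $(y,t)$, with period $T_c/2$ and with unique solutions in forward time. Every nonzero solution starting at $t_0=0$ then settles exactly at $T_c/2$, and $T_c$ is the least UBST over all initial times.*

The constructed laws also tolerate noise.

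**Proposition 3.** *For each law constructed in the proof of Theorem 1 there is a finite nondecreasing function $\Psi$, with $\Psi(N)\to0$ as $N\to0$, such that the following holds. If the measurement is $y=Cx+\nu(t)$ with $\nu$ measurable and bounded, then every solution satisfies $|x(t)|\le\Psi(\|\nu\|)$ for all $t\ge t_0+T_c$.*

### D. Examples

**Example 1.** Take $D=0$ and minimal realizations. The transfer functions $\lambda/(\lambda^2+1)$ and $(\lambda-1)/\lambda^2$ meet every deadline, whereas $\lambda/(\lambda^2-1)$ does not. Neither do $\lambda^2/(\lambda^3+1)$ and $\lambda^3/(\lambda^4+1)$, for which the two sides of (C5) are equal.

**Example 2.** Take $A=A_0$, $C=e_1^T$ and $n\ge3$. If $D=0$ and $B$ is a single column $(b_1,\dots,b_n)^T$, the criterion is $b_1b_n\ne0$ and $b_1b_3<b_2^2$. If $D=e_n$ and $B$ is arbitrary, the criterion is that $\operatorname{im}B$ contain both $e_n$ and a vector with nonzero first entry.

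## III. Application to differentiators and low-order controllers

The exact differentiators of [1], [6], [7], [24] correct all their equations. Two corrections are enough.

**Corollary 1.** *Let $n\ge2$ and $L,T_c>0$. There are time-periodic scalar laws $H_1,H_2$ with bounded gains such that*
$$\dot{\hat z}_1=\hat z_2+H_1(\hat z_1-f,t),\qquad \dot{\hat z}_i=\hat z_{i+1}\ \ (1<i<n),\qquad \dot{\hat z}_n=H_2(\hat z_1-f,t)$$
*gives $\hat z_i(t)=f^{(i-1)}(t)$ for all $i$ and all $t\ge t_0+T_c$. This holds for every initial time and state, and for every signal $f$ such that $f^{(n-1)}$ has Lipschitz constant $L$.*

Indeed, the errors $x_i=\hat z_i-f^{(i-1)}$ obey the perturbed system of Example 2 with $B=[e_1\ e_n]$.

A controller with $k$ states is a memoryless law for the plant augmented by $k$ integrators, each with its own input and output. This augmentation does not affect (C1)–(C3). For $k\ge1$, it makes (C4) true and (C5) vacuous. Theorem 1 therefore gives the least controller order.

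**Corollary 2.** *Every deadline can be met by finite-dimensional output feedback with bounded gains if and only if (C1)–(C3) hold. The least order that works for all deadlines is then zero if (C4) and (C5) hold, and one otherwise.*

For instance, $y^{(n)}=u+\delta$ is stabilized exactly and in predefined time, from $y$ alone, by a controller with a single state.

## IV. Conclusion

We have characterized the perturbed linear systems on which memoryless output feedback with bounded gains can impose every *UBST*. No scaling symmetry or previously designed algorithm is assumed. With more than one input or output, the absence of memory costs only the condition $CB\ne0$.

The results have limitations. The laws use large, rapidly varying coefficients, and we give no practical tuning and no rate for $\Psi$. When only (C5) fails, short deadlines are impossible, but we do not decide whether long ones can be met.

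## Appendix

### A. Preliminaries

#### 1) Solutions and coordinates

For laws with bounded gains, solutions exist locally and the following facts hold [21, §§7–8].

- **(F1)** A uniform limit of solutions on a compact interval is a solution for some admissible disturbance. This remains true if the approximating solutions have measurement noise tending uniformly to zero, or use mollifications of $H$ in $y$ with radii tending to zero.
- **(F2)** If all solutions from a compact set extend to $[0,T]$, they are uniformly bounded there.

Let $W$ be the row space of $C$. Under (C4), choose $b\in\operatorname{im}B$ and $c\in W$ with $cb=1$. Put
$$\Pi=I-bc,\quad s=cx,\quad z=\Pi x,\quad Z=\Pi A|_{\ker c},\quad p=\Pi Ab,\quad q=cA|_{\ker c}.$$
Thus $Az=Zz+b\,qz$ for $z\in\ker c$. If a $Z$-invariant subspace contains $p$ and $\Pi\operatorname{im}B$, its sum with $\mathbb Rb$ is $A$-invariant and contains $\operatorname{im}B$. Hence, under (C1), $Z$ is controllable from $p$ and $\Pi\operatorname{im}B$.

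When $n_u=n_y=1$, linear feedback gives
$$\dot s=k(t)s+qz,\qquad \dot z=Zz+ps,\tag{2}$$
with $k$ arbitrary. Since $qp=cA^2b-(cAb)^2$, the inequality in (C5) says that $qp<0$.

#### 2) Linear gains

A *gain* is a continuous matrix function on a compact interval that vanishes at both ends. The point of the next lemma is that $\Gamma$ does not depend on $\vartheta$.

**Lemma 1.** *Assume (C1), (C2), (C4), (C5). For each $T>0$ there is $\Gamma\ge1$ such that, for each $\vartheta>0$, some gain $K$ on $[0,T]$ has the following properties. With $N=\|\nu\|+\|w\|$, the solutions of $\dot x=Ax+BK(t)(Cx+\nu)+w$ satisfy*
$$\|x\|\le\Gamma(|x(0)|+N),\qquad |x(T)|\le\vartheta|x(0)|+\Gamma N.$$
*If $N=0$, they also satisfy $\|KCx\|\le\Gamma|x(0)|$.*

*Proof. Step 1: steering one vector.* Suppose that $n_y\ge2$ or that $n_u=n_y=1<n$. We claim that a gain can steer any nonzero vector onto any line through the origin, in arbitrarily short time.

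By observability, short free motions let us assume that the initial point $x_0$ and the target $x_1$ have nonzero outputs. Moreover, any trajectory with a continuous, compactly supported input and a nowhere vanishing output is produced by the gain $K=uy^T/|y|^2$.

Let $n_y\ge2$. Join $x_0$ to $x_1$ using a smooth, compactly supported input. The output is nonzero outside a compact interior subinterval $J$. For each interior time, controllability provides inputs of the same kind whose responses start and end at zero and pass through any given vector at that time.

By compactness, we can add a combination of finitely many such inputs, with coefficients $\lambda\in\mathbb R^j$, so that $\lambda\mapsto y(t,\lambda)$ is onto for all $t$ near $J$. There, the set $\{(t,\lambda):y=0\}$ is a manifold of dimension $j+1-n_y<j$. Its projection to $\mathbb R^j$ has measure zero. A small $\lambda$ outside this projection gives a nowhere vanishing output.

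Now let $n_u=n_y=1<n$. Consider the limits of transition matrices of (2) over intervals whose lengths tend to zero. They form a closed semigroup containing $S_\lambda=\operatorname{diag}(\lambda,I)$ for all $\lambda>0$. Letting $\lambda\to\infty$ in $S_\lambda e^{\alpha A/\lambda}S_\lambda^{-1}$ and $S_\lambda^{-1}e^{\beta A/\lambda}S_\lambda$ shows that it contains
$$X_\alpha(s,z)=(s+\alpha qz,z),\qquad Y_\beta(s,z)=(s,z+\beta ps),\qquad\alpha,\beta\ge0.$$
As $qp<0$, for $\beta>0$ we can choose $\alpha>0$ with $\alpha\beta qp=-1$. Then $X_\alpha Y_\beta$ has trace and determinant one on $\operatorname{span}(b,p)$, and is the identity on the complement $\{s=0,\ qz=0\}$. Therefore $(X_\alpha Y_\beta)^6=I$, so the semigroup also contains $Y_{-\beta}$.

Normalize $x_0$ to have $s=1$. Follow a trajectory with $s\equiv1$ and insert jumps $Y_\beta$, of either sign, at $n-1$ suitable instants. Since $(Z,p)$ is controllable, every point with $s=1$ is approximately reachable. Finally, take a short free arc ending on the target line, along which $s\ne0$. Every point near its start can be steered exactly to its end by a small input that keeps $s\ne0$. This proves the claim.

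*Step 2: removing one dimension.* On $[0,\tau]$, choose $BKC=-k(t)bc$ with $k\ge0$. Then
$$\dot s=-k(s+\tilde\nu)+c(Ax+w),\qquad \dot z=\Pi(Ax+w),$$
where $\tilde\nu$ is a fixed linear function of $\nu$. Hence $|s(t)|\le|s(0)|+\|\tilde\nu\|+\int_0^t|c(Ax+w)|$. Gronwall's inequality gives $\|x\|\le M(|x(0)|+N)$, with $M$ independent of $k$. We enlarge $M$ below as needed.

Take $k(t)=2/(\tau-t)-2/\tau$ and $N=0$. Since
$$\exp\Big(-\int_{t'}^tk\Big)\le e^2\,\frac{(\tau-t)^2}{(\tau-t')^2},$$
we get $|s(t)|\le M(\tau-t)|x(0)|$. Thus $ks$ is bounded, and the transition matrix has a limit $Q$ at $\tau$, with $cQ=0$.

Now modify $k$ on $[\tau-\sigma,\tau]$ so that it decreases linearly to zero. On that interval, $k\le2/\sigma$ and $|s|\le M\sigma|x(0)|$. The resulting gains have input bounds independent of $\sigma$, and their transition matrices tend to $Q$ as $\sigma\to0$.

*Step 3: concatenation.* If $n=1$, then $Q=0$. In the cases of Step 1, given a matrix $P\ne0$, choose a transition matrix $\Phi$ that takes a nonzero vector of $\operatorname{im}P$ into $\ker Q$. Then $Q\Phi P$ has smaller rank than $P$.

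If $n_u\ge2$, apply Step 1 to $(A^T,C^T,B^T)$, transpose, and reverse time. This gives a $\Phi$ that takes a nonzero row of $P$ to a multiple of $c$. Then $P\Phi Q$ has smaller rank than $P$.

In every case, a product of at most $2n$ factors, each of duration at most $T/(2n)$, is zero. Concatenate the corresponding gains, using the modified gains of Step 2, and pad with zero. The state and input bounds are uniform in $\sigma$, and the transition matrix tends to zero with $\sigma$. The terminal estimate follows by superposition. ∎

#### 3) Storing a number in the plant

In this subsection and the next, write the plant as
$$\dot x=Ax+u+d,\qquad u\in\mathcal U=\operatorname{im}B,\qquad d\in\mathcal D=\operatorname{im}D,\qquad |d|\le\bar L=L|D|.$$
Writing $u=bu_0+v$ with $v\in\Pi\mathcal U$ gives
$$\dot s=u_0+c(Ax+d),\qquad \dot z=Zz+ps+v+\Pi d.\tag{3}$$
In this subsection, trajectories are assumed to remain in a fixed bounded set and to satisfy
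$$|c(Ax+d)|\le\Delta\tag{4}$$
for some $\Delta>0$. The proof of Lemma 4 arranges this.

A *simple law* has the form $u=F(\ell(t)x,t)$ with $\ell(t)\in W$. Here $F$ is bounded, uniformly Lipschitz in its scalar first argument, and satisfies $F(0,t)=0$. Both $\ell$ and $F$ are continuous on each of finitely many closed time intervals. We use two elementary simple laws, each with a width $\mu>0$.

*Reset.* Under $u_0=-3\Delta\operatorname{sat}_1(s/\mu)$, the value $|s|$ decreases at rate at least $2\Delta$ until $|s|\le\mu$, and it stays in that range.

*Pin.* Let $\gamma(t)>0$ and $\lambda(t)\in W_0:=\{\ell\in W:\ell b=0\}$ be $C^1$. Put $\phi=(s-\lambda z)/\gamma$ and $u_0=-3\Delta\sin(\phi/\mu)$. Then
$$\gamma\dot\phi=u_0+c(Ax+d)-\tfrac{d}{dt}(\lambda z)-\dot\gamma\phi .$$
Suppose that $|\frac d{dt}(\lambda z)|+|\dot\gamma\phi|\le\Delta$. Then $\phi$ cannot cross upward a level where the sine is $1$, or downward a level where it is $-1$. So $\phi$ stays within $2\pi\mu$ of its initial value.

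Let $W_1$ be the smallest space of functionals on $\ker c$ that contains $W_0$, and that contains $\ell Z$ whenever $\ell\in W_1$ and $\ell\Pi\mathcal D=0$. The *readable* functionals are those in $W_1$ if $c\mathcal D\ne0$, and those in $W_1+[0,\infty)q$ if $c\mathcal D=0$.

**Lemma 2.** *Let $\omega$ be readable and let $\sigma,\eta>0$. For every small enough $g>0$, there is a simple law on $[0,\sigma]$, with $|u_0|\le3\Delta$ and $v=0$, such that $|s(0)|\le\Delta\sigma$ implies $\|s\|\le\Delta\sigma$ and $|s(\sigma)/g-\omega z(\sigma)|\le\eta$.*

*Proof.* Consider a bounded family of solutions of $\dot z=Zz+\Pi d$. They have a common Lipschitz constant. Call $\ell$ *sampled* if, on every interval $[a,a']$, the value $\ell z(a')$ can be approximated uniformly by finite sums $\sum_j\ell_jz(\tau_j)$, with $\ell_j\in W_0$ and $a<\tau_j<a'$.

The sampled functionals form a space containing $W_0$. If $\ell$ is sampled and $\ell\Pi\mathcal D=0$, then
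$$\ell Zz(a')=\frac{\ell z(a')-\ell z(a'-h)}{h}+O(h).$$
Approximating both values in the numerator within $h^2$ shows that $\ell Z$ is sampled. Hence every element of $W_1$ is sampled.

Write $\omega=\omega_1+\alpha q$ with $\omega_1\in W_1$ and $\alpha\ge0$, where $\alpha=0$ if $c\mathcal D\ne0$. Fix a sum that approximates $\omega_1z(\sigma)$ within $\eta/2$, with $\tau_0:=\sigma/2<\tau_1<\dots<\tau_J<\sigma$. Use the width $\mu=g^2$ and proceed as follows.

1. Reset on $[0,\tau_0]$. Afterwards $|s|\le g^2$.
2. On $[\tau_{j-1},\tau_j]$, pin with $\gamma=1$ and with $\lambda$ growing linearly from $0$ to $g\ell_j$. The pinning condition holds for small $g$, and $s$ increases by $g\ell_jz(\tau_j)+O(g^2)$.
3. Pin $s$ until time $\sigma-\alpha g$, and then set $u_0=0$. This adds $\alpha g\,qz(\sigma)+O(g^2)$ to $s$.

After $\tau_0$ we have $s=O(g)$, so $z$ is within $O(g)$ of a solution of $\dot z=Zz+\Pi d$. The error in $s(\sigma)/g$ is therefore at most $\eta/2+O(g)$. ∎

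A *program* consists of finitely many steps $[t_k,t_{k+1}]$. Its *runs* are the solutions of the second equation of (3) with
$$r_k=\omega_kz(t_k),\qquad s=\gamma_k(t)r_k,\qquad v=v_k(r_k,t)$$
on step $k$. The functional $\omega_k$ is readable. The function $\gamma_k\ge0$ is $C^1$ and supported in the interior of the step. The function $v_k$ is bounded, continuous, uniformly Lipschitz in $r_k$, and satisfies $v_k(0,t)=0$.

**Lemma 3.** *Suppose that $|\dot\gamma_kr_k|\le\Delta/2$ along all runs from a bounded set. For each $\eta>0$, there is a simple law with the following properties. It has $|u_0|\le3\Delta$, and $v$ is zero or a value of some $v_k$. If the initial $|s|$ is small enough, then $z$ stays within $\eta$ of the run with the same initial value and disturbance, and the final $|s|$ is at most $\eta$.*

*Proof.* Read $\omega_k$ on $[t_k,t_k+\sigma]$ by Lemma 2, where $\sigma$ is so small that $\gamma_k$ vanishes there. On the rest of the step, pin $\phi=s/(g+\gamma_k)$ with width $g$ and apply $v=v_k(\phi,t)$. This law is simple.

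Let $\sigma$ and the reading error tend to zero, with $g/\sigma\to0$ sufficiently fast. All limits below are uniform in the initial value and the disturbance. Suppose that $z(t_k)$ tends to its value on the run and that $|s(t_k)|\le\Delta\sigma$. Then $\phi(t_k+\sigma)\to r_k$, so the pinning condition holds with a margin and $\phi\to r_k$ on the rest of the step.

Consequently, $s\to\gamma_kr_k$ uniformly and $v\to v_k(r_k,\cdot)$ in $L^1$. By (3), $z$ tends to the run on this step. Also $s(t_{k+1})=O(g)$, so the induction continues. ∎

#### 4) Contraction with bounded inputs

A law on $[0,T]$ *transfers $\rho$ to $\rho'$* if $|x(0)|\le\rho$ implies $|x(T)|\le\rho'$ for every disturbance. Given $U>0$, define the compact convex sets
$$\mathcal K_\varepsilon=\{u_1+u_2:\ u_1\in\mathcal D,\ |u_1|\le U,\ u_2\in\mathcal U,\ |u_2|\le\varepsilon\}.$$

**Lemma 4.** *Assume (C1)–(C4) and $D\ne0$. There is $U>0$ with the following property. For each $\varepsilon\in(0,1]$ there are $T,\rho\in(0,\varepsilon]$ such that, for every $\rho'>0$, a simple law on $[0,T]$ with values in $\mathcal K_\varepsilon$ transfers $\rho$ to $\rho'$.*

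*Proof. Step 1: three cases.* If $C\mathcal D\ne0$, choose the pair $(b,c)$ with $b\in\mathcal D$. Otherwise choose any pair. In both situations, $\mathcal D':=\Pi\mathcal D\subseteq\mathcal D$.

Let $\mathcal R$ be the smallest $Z$-invariant subspace containing $\mathcal D'$. A bar denotes passage to $\ker c/\mathcal R$. The disturbance does not enter the equation of $\bar z$. Let $\mathcal V\subseteq\ker c$ be the common kernel of $W_1$. By the definition of $W_1$,
$$\mathcal V\subseteq\ker C,\qquad Z\mathcal V\subseteq\mathcal V+\mathcal D'.$$
Since $A=Z$ on $\ker q$, condition (C2) gives
$$\mathcal V'\subseteq\mathcal V\cap\ker q,\quad Z\mathcal V'\subseteq\mathcal V'+\mathcal D\quad\Longrightarrow\quad\mathcal V'=0.\tag{5}$$

*(a) $C\mathcal D\ne0$.* As $b\in\mathcal D$, we have $A\mathcal V\subseteq\mathcal V+\mathcal D$. Thus $\mathcal V=0$, and every functional is readable. This uses only (C2).

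*(b) $C\mathcal D=0$ and $W_1\mathcal D=0$.* Now $\mathcal V$ is $Z$-invariant and contains $\mathcal R\ne0$. By (5), there is a least $j\ge1$ with $qZ^{j-1}\mathcal D\ne0$. Applying (5) to $\mathcal V\cap\ker q\cap\dots\cap\ker qZ^{j-1}$ shows that this subspace is zero, so $\dim\mathcal V\le j$.

If $d\in\mathcal D$ and $qZ^{j-1}d\ne0$, then $d,\dots,Z^{j-1}d$ are independent. Hence $\mathcal V=\mathcal R$, and every functional of $\bar z$ is readable. On $\mathcal R$, the coordinates $qz,\dots,qZ^{j-1}z$ form a single chain of integrators whose first coordinate is readable.

*(c) $C\mathcal D=0$ and $W_1\mathcal D\ne0$.* Choose $b'\in\mathcal D$ and $c'\in W_1$ with $c'b'=1$. Consider the *reduced plant* $\dot z=Zz+v+d$, with inputs in $\mathcal D$ and outputs $W_1+\mathbb Rq$. It is strongly observable by (5), and it falls under case (a). Its restriction to $\mathcal R$ satisfies (C1)–(C4).

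Every simple law for the reduced plant can be approximated by programs with $\gamma_k=0$. It suffices to sample and hold its scalar argument on a fine grid containing the switching times, because one of $\pm\ell(t_k)$ is readable. Gronwall's inequality gives uniform convergence of the runs.

The remaining steps prove case (a) without reference to (c), so (a) may be used in proving (c).

*Step 2: contraction in $\mathcal R$.* We show that there is $U_2$ with the following property. For each $\varepsilon_1>0$ there are $T_2\le\varepsilon_1$ and $\rho_2>0$ such that a program of duration $T_2$ takes $\{z\in\mathcal R:|z|\le\rho_2\}$ into any prescribed ball around zero. The program has $\gamma_k=0$, $v_k\in\mathcal D'$ and $|v_k|\le U_2$.

This is trivial if $\mathcal R=0$. In case (c), apply case (a) of the lemma to the restricted reduced plant, and approximate the resulting law by a program.

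In cases (a) and (b), use controller coordinates on $\mathcal R$:
$$\dot z_{ij}=z_{i,j+1}\quad(j<n_i),\qquad \dot z_{in_i}=v_i+\tilde d_i .$$
Each $z_{i1}$ is the restriction of a readable functional. The term $\tilde d_i$ contains the disturbance and terms linear in $z$, and is bounded by a fixed constant while $|z|\le1$.

First take steps of unit length and $\tilde d=0$. Reading $z_{i1}$ and applying a proportional input profile gives the $i$th chain the transition matrix $e^{A_0}+le_1^T$. Any vector $l$ can be obtained, by controllability. Since $(e^{A_0},e_1^T)$ is observable, we can make this matrix nilpotent. Treating the chains in turn gives a cycle of $m=\dim\mathcal R$ steps that annihilates every initial state.

For steps of length $\tau$, use the coordinates $\zeta_{ij}=z_{ij}/\tau^{n_i-j+1}$. By linearity, there is $M$, independent of $\tau$, such that the perturbed cycle ends with $|\zeta|\le M$ and uses inputs of size at most $M(1+|\zeta(0)|)$.

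Run cycles with step lengths $\tau_0,\tau_0/2,\dots,\tau_0/2^J$, and repeat the last one. The total duration is $T_2=2m\tau_0$ for every $J$. For small $\rho_2$, each cycle starts with $|\zeta|\le2^mM$. So the inputs are bounded by $U_2=M(1+2^mM)$, and we saturate them at that level. Small $\tau_0$ and $\rho_2$ ensure $|z|\le1$ throughout. The final state is $O(2^{-J})$.

*Step 3: constants.* Make the following choices.

- In case (a), take $\Delta=|c|(\bar L+1)$ and $U=U_2+3\Delta|b|$.
- In case (b), take $\Delta=\varepsilon/(6|b|)$ and $U=U_2$.
- In case (c), take $\Delta=\varepsilon/(6|b|)$, $\Delta'=|c'|(\bar L+1)$ and $U=U_2+3\Delta'|b'|$.

In each case, $U$ is independent of $\varepsilon$.

All inputs below lie in $\mathcal K_1$, so solutions and runs near the origin have uniformly bounded speed. Choose $\varepsilon_1\le\varepsilon/2$ so small that (4) holds on $[0,2\varepsilon_1]$ whenever $|x(0)|\le\varepsilon_1$. In case (c), require also $|c'(Zz+d)|\le\Delta'$. Take $T_2$ and $\rho_2$ from Step 2. Then choose $T_1\le\varepsilon_1$ so small that $|x(0)|\le T_1$ implies $|z|\le\rho_2/2$ on $[0,T_1]$.

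*Step 4: removal of $\bar z$.* By controllability, there are distinct times $t_k\in(0,T_1)$ and vectors $w_k\in\{p\}\cup\Pi\mathcal U$ such that the vectors $e^{-\bar Zt_k}\bar w_k$ form a basis of the quotient. Let $\psi_k\ge0$ be smooth, with unit integral and support in $(t_k,t_k+h)$. For small $h$, the vectors
$$\int\psi_k(t)e^{-\bar Zt}\bar w_k\,dt$$
still form a basis. Take $h$ also so small that $0$, $T_1$ and the $t_k$ are more than $4h$ apart.

Reset $s$ on $[0,h]$, with width at most $\rho$. This leaves $\bar z(h)=O(\rho)$. Start a program at time $h$. On $[t_k,t_k+h]$, let $r_k$ be minus the $k$th coordinate of $e^{-\bar Zt_k}\bar z(t_k)$ in the above basis. Apply $s=\psi_kr_k$ if $w_k=p$, and $v=\operatorname{sat}_{\varepsilon/2}(\psi_kr_kw_k)$ otherwise. Between these steps, the program is idle.

Without saturation, step $k$ cancels the $k$th coordinate and leaves the others unchanged. In particular, $r_k=O(\rho)$. Fix $\rho\le T_1$ so small that the reset is completed, the saturation is inactive, and $|\dot\psi_kr_k|\le\Delta/4$. In cases (a) and (b), the required functionals are readable, and $\bar z(T_1)=0$.

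In case (c), use the idle interval before $t_k$ to read the required functional. Apply Lemma 2 there to the reduced plant, with the pair $(b',c')$ and the bound $\Delta'$. The functional vanishes on $b'$, so it is readable for that plant by case (a). Each idle interval is longer than $3h$. For small $\rho$ and $g$, it starts with $|c'z|\le3\Delta'h$, because $c'z$ was $O(\rho+g)$ a time $h$ earlier. So the lemma applies.

The inputs of this reading lie in $\mathbb Rb'\subseteq\mathcal R$ and do not affect $\bar z$. At $t_k$, the readable functional $c'/g$ gives the required $r_k$ with arbitrarily small error. Approximate each reading by a program, as in Step 1. Then $\bar z(T_1)$ is arbitrarily small, with $\rho$ unchanged.

*Step 5: conclusion.* Given $\rho'$, fix the program of Step 2 with final radius $\rho'/4$. Its runs depend Lipschitz continuously on their initial values. So, if Step 4 is accurate enough, the concatenated program ends with $|z|\le\rho'/2$ at $T=T_1+T_2$. Realize it by Lemma 3, taking the width of the initial reset small enough. By Step 3, the resulting law has values in $\mathcal K_\varepsilon$. ∎

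The next lemma allows these laws to be nested.

**Lemma 5.** *Assume (C2), and let a simple law transfer $\rho$ to $\rho'/2$. There is $\theta\in(0,1)$ such that it transfers $\rho$ to $\rho'$ even if, whenever $|Cx|\le\theta$, its value is replaced by an arbitrary convex combination of that value and an element of $\mathcal K_\theta$.*

We call $\theta$ a *margin* of the law. Every smaller positive number is also a margin.

*Proof.* Suppose not. Then there are trajectories with $\theta\to0$ and $|x(T)|>\rho'$. Pass to a subsequence for which the states converge uniformly and the inputs and disturbances converge weakly. For the limit, let $S=\{t:Cx(t)=0\}$. Outside $S$, the input is the value of the simple law. On $S$, the input lies in $\mathcal D$, since the law vanishes at zero output.

Put $\mathcal V_0=\ker C$ and $\mathcal V_{j+1}=\mathcal V_j\cap A^{-1}(\mathcal V_j+\mathcal D)$. An absolutely continuous function has zero derivative almost everywhere on its zero set. So if $x\in\mathcal V_j$ almost everywhere on $S$, the same is true of $\dot x$, and hence $x\in\mathcal V_{j+1}$ almost everywhere on $S$.

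By (C2), the spaces $\mathcal V_j$ decrease to zero. Thus $x=\dot x=0$ almost everywhere on $S$. The limit is therefore a solution under the unmodified law, with the disturbance set to zero on $S$. This gives $|x(T)|\le\rho'/2$, a contradiction. ∎

### B. Proof of the main theorem

*Necessity.* If a solution vanishes on an interval under a constant disturbance $\delta$, then $D\delta\in\operatorname{im}B$. This gives (C3). The other conditions follow from Proposition 1, which is proved independently below.

*Sufficiency.* We define $H$ on one period $[0,T_p)$, with $T_p\le T_c/2$. Put $T_f=T_c/4$.

*Step 1: from infinity to a ball.* For $i\ge1$, let $\Gamma_i$ be the constant of Lemma 1 for the duration $2^{-i}T_f$, and put $\beta_i=2i\Gamma_i$. On $[2^{-i}T_f,2^{1-i}T_f]$, use
$$H(y,t)=K_i(t)\operatorname{dz}_i(y),\tag{6}$$
where $K_i$ is the gain for $\vartheta=\beta_i/(2\beta_{i+1})$. Set $H(y,0)=0$. For bounded $y$, only finitely many of these terms are nonzero. Hence (6) is continuous and has bounded gains.

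Allow noise and an additive perturbation of total size $N$. The dead zone acts as a further measurement error of size at most $i$. With $a_i=|x(2^{1-i}T_f)|$, Lemma 1 gives
$$\frac{a_i}{\beta_i}\le\frac12\,\frac{a_{i+1}}{\beta_{i+1}}+\frac{1+N}{2}.$$
Since $a_i\to|x(0)|$ and $\beta_i\ge1$, iteration yields
$$|x(T_f)|\le\beta_1(1+N)\qquad\text{for every }x(0).\tag{7}$$

*Step 2: the case $D=0$.* Let $T_p=2T_f$ and $\rho_i=2^{1-i}\Gamma_1\beta_1/\Gamma_i$. On $[T_p-2^{1-i}T_f,\,T_p-2^{-i}T_f]$, use
$$H(y,t)=\operatorname{sat}_{\Gamma_i\rho_i}\big(K_i'(t)y\big),\tag{8}$$
where $K_i'$ is the gain for $\vartheta=\rho_{i+1}/\rho_i$.

By (7) and induction, slot $i$ starts with $|x|\le\rho_i$, the saturation is inactive, and $|x|\le\Gamma_i\rho_i$ throughout the slot. Since $\Gamma_i\rho_i\to0$, we get $x(T_p)=0$. The law vanishes at $y=0$ and is locally Lipschitz in $y$ on $[0,T_p)$, so no solution leaves the origin.

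*Step 3: holding the origin when $D\ne0$.* From now on, we specify $BH$ rather than $H$. Take $U$ from Lemma 4. There is $M$ such that, for inputs in $\mathcal K_1$ and $\varepsilon\le1$,
$$|x(t_0)|\le\varepsilon\quad\Longrightarrow\quad|x(t)|\le M\varepsilon\ \text{ on }[t_0,t_0+\varepsilon].\tag{9}$$
Let $\chi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,\frac12]$ and one on $[1,\infty)$. For two laws $F$ and $G$, define
$$[F,G]_\theta=\chi(|y|/\theta)F+\big(1-\chi(|y|/\theta)\big)G.$$

Start with $\varepsilon_0=1$. Given $\varepsilon_j$, Lemmas 4 and 5 provide $T_j,\rho_j\le\varepsilon_j$ and a law $F_j$, with values in $\mathcal K_{\varepsilon_j}$, that transfers $\rho_j$ to $\rho_j$ with a margin $\theta_j\le\varepsilon_j$. Extend $F_j$ with period $T_j$. Choose $\varepsilon_{j+1}\le\theta_j/2$ such that $|C|M\varepsilon_{j+1}<\theta_j/2$. Define
$$G_j=[F_j,G_{j+1}]_{\theta_j}\quad(y\ne0),\qquad G_j(0,t)=0.$$
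The recursion terminates locally on $y\ne0$. Each $G_j$ is continuous in $y$ there and has values in $\mathcal K_{\varepsilon_j}$.

We claim that no solution under $G_j$ leaves the origin. Let $x(t_0)=0$, and extend the solution by zero back to time $0$. Fix $k>j$. On $|y|<\theta_{k-1}/2$, we have $G_j=G_k$. Suppose that $|x|\le\rho_k$ at a multiple of $T_k$. Then (9) keeps the output in that region until the next multiple, and the margin of $F_k$ gives $|x|\le\rho_k$ again. By induction, $|x|\le M\varepsilon_k$ for all time. Letting $k\to\infty$ proves the claim.

The claim is local, so it also holds for any law that agrees with some $G_j$ near $y=0$.

*Step 4: reaching the origin when $D\ne0$.* On $[0,T_f]$, add $G_0$ to the input produced by (6). This term and the disturbance have a total bound $N_0$. By (7), $|x(T_f)|\le R:=\beta_1(1+N_0)$.

For $i\ge0$, put $\varepsilon_i'=2^{-i}\min(1,T_c)/8$, and take $T_i',\rho_i'$ from Lemma 4. For $i\ge1$, choose a law $E_i$ with values in $\mathcal K_{\varepsilon_i'}$ that transfers $\rho_i'$ to $\rho_{i+1}'$ with a margin $\theta_i'$.

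For $i=0$, we need a law $E_0$ that transfers $R$ to $\rho_1'$ with a margin $\theta_0'$. If $F$ transfers $\rho$ to $\rho'$ and $\lambda\ge1$, then $\lambda F(\cdot/\lambda,t)$ transfers $\lambda\rho$ to $\lambda\rho'$. Since $\rho'$ is arbitrary in Lemma 4, this scaling and Lemma 5 provide $E_0$.

After $T_f$, apply $[E_i,G_{j(i)}]_{\theta_i'}$ on consecutive intervals of lengths $T_i'$, where $j(i)$ is chosen so that $\varepsilon_{j(i)}\le\theta_i'$. These intervals accumulate at
$$T_p=T_f+\sum_iT_i'\le T_c/2.$$
By the margins, interval $i\ge1$ starts with $|x|\le\rho_i'$. Then (9) gives $x(T_p)=0$. The law is bounded on $[T_f,T_p)$. By Step 3 and the continuity of solutions, no solution leaves the origin during the period.

*Step 5: conclusion.* Extend $H$ periodically. Solutions exist locally at the start of each period, and $H$ has linear growth on each $[\tau,T_p)$ with $\tau>0$. Hence solutions extend to all later times. Every solution is zero at the end of its first complete period and stays there. So $2T_p\le T_c$ is a *UBST*.

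If uniform stability failed, there would be solutions with initial times in $[0,T_p]$ and initial states tending to zero that reach a fixed positive norm within time $2T_p$. Stop them when they first do so. By the Arzelà–Ascoli theorem and (F1), a limit would be a solution that leaves the origin. This is impossible. ∎

### C. Proofs of the propositions

*Proof of Proposition 1.* If (C1) fails, the state modulo the reachable subspace evolves independently of the input when $\delta=0$. This gives the required lower bound on any interval $[0,T_0]$.

If (C2) fails, there are a nonzero subspace $\mathcal V\subseteq\ker C$ and a matrix $F$ with $(A+DF)\mathcal V\subseteq\mathcal V$. Take an unperturbed solution from zero and add $e^{(A+DF)t}v$ to it, where $v\in\mathcal V$ is small and nonzero. The output is unchanged, so the sum is a solution with an admissible disturbance on $[0,T_0]$. The distance between the two solutions has a positive lower bound independent of the law.

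For the remaining cases, set $\delta=0$ and suppose that a law takes the ball of radius $\rho$ into the ball of radius $\varepsilon$ at time $T$. By (F2), we may cut the law off for large $y$. By (F1), a mollification then takes the first ball into the ball of radius $2\varepsilon$. For this smooth law, both the variational equation and the equation for the difference of two solutions have the form
$$\dot e=(A+BK(t)C)e,$$
with $K$ bounded and measurable.

If $CB=0$, then $\operatorname{tr}(BKC)=0$. The flow multiplies volume by $e^{T\operatorname{tr}A}$, which bounds $\varepsilon$ from below.

Finally, suppose that (C1), (C2) and (C4) hold and (C5) fails. Then $q\ne0$ by observability, and $qp\ge0$, so Lemma 6 below applies. Under its alternative (a), the solutions from $0$ and from $\rho x_*/|x_*|$ remain a fixed distance apart. Under alternative (b), the map $z(0)\mapsto z(T)$, with $s(0)=0$, is injective and has Jacobian at least $c_0$. Its image therefore has volume bounded from below. Either way, $\varepsilon$ has a positive lower bound. ∎

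*Proof of Proposition 2.* Use (6) and (8). The gains vanish at the ends of their slots, and the saturation levels tend to zero. So the periodic law is continuous.

The law is locally Lipschitz in $y$ on $[0,T_p)$. This gives forward uniqueness and prevents a nonzero solution from vanishing before $T_p=T_c/2$.

For $0<t_0<T_f$, the flow from $t_0$ to $T_f$ is onto, and the input is bounded on $[T_f,T_p]$. Hence some solution starting at $t_0$ is nonzero at $T_p$ and settles at $2T_p$. Letting $t_0\to0$ shows that $T_c$ is the least *UBST*. ∎

*Proof of Proposition 3.* Let $\|\nu\|\le N$ and $t\ge t_0+T_c$. Choose $j$ with $(j+1)T_p\le t<(j+2)T_p$. Then $jT_p\ge t_0$, so (7) gives
$$|x(jT_p+T_f)|\le\beta_1(1+N_0+N),$$
with $N_0=0$ if $D=0$.

The input is bounded until $(j+1)T_p$. In the next period, the dead zones remain inactive until a slot whose index is bounded in terms of $N$. From then on, the law has linear growth. So the solutions are uniformly bounded up to $(j+2)T_p$.

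Let $\Psi(N)$ be the supremum of $|x(t)|$ over all these solutions and times. It is finite and nondecreasing. As $N\to0$, shift time by $jT_p$ and apply (F1). Every limit is a noise-free solution with $|x(T_f)|\le\beta_1(1+N_0)$, and hence vanishes from $T_p$ on. Therefore $\Psi(N)\to0$. ∎

### D. Auxiliary result

**Lemma 6.** *Consider (2) with $q\ne0$ and $qp\ge0$, and let $\Phi$ be its transition matrix over $[0,T]$. There are $T_0,c_0>0$ such that one of the following holds for all $T\le T_0$ and all bounded measurable $k$:*

*(a) $|\Phi x_*|\ge c_0$, for a fixed vector $x_*$;*

*(b) $\det\Phi_{zz}\ge c_0$, where $\Phi_{zz}$ is the block from $z(0)$ to $z(T)$.*

*Proof.* Let $m(t)=qe^{Zt}p$.

*Case 1: $m\ge0$ for small $t>0$.* Start with $s=1$ and $qz=1$. For small $T_0$, we have $qe^{Zt}z(0)\ge\frac12$ on $[0,T_0]$. While $s>0$,
$$qz(t)=qe^{Zt}z(0)+\int_0^tm(t-\tau)s(\tau)\,d\tau\ge\tfrac12 .$$
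So $s$ cannot reach zero, and (a) follows.

Otherwise, the first nonzero number $qZ^{r-1}p$ is negative, and $r\ge2$.

*Case 2: $r=2$.* Now $m(-t)\ge0$ for small $t\ge0$. Solve (2) backward from $(s,z)(T)=(1,0)$. The function $\tilde s(t)=s(T-t)$ satisfies
$$\tilde s'(t)=-k(T-t)\tilde s(t)+\int_0^tm(\tau-t)\tilde s(\tau)\,d\tau .$$
Hence $\tilde s$ stays positive and $\tilde s(T)\ge e^{-\int_0^Tk}$. By Cramer's rule, $\tilde s(T)=\det\Phi_{zz}/\det\Phi$. Liouville's formula then gives $\det\Phi_{zz}\ge e^{T\operatorname{tr}Z}$, which is (b).

*Case 3: $r\ge3$.* Let $\ell=q/(qZ^{r-1}p)$, a negative multiple of $q$. Use the coordinates $\xi_i=\ell Z^iz$ for $0\le i<r$. Complete them by coordinates $\zeta$, possibly none, that vanish on $p,\dots,Z^{r-1}p$. Then:

- $\dot\xi_i=\xi_{i+1}$ for $i<r-1$;
- $\dot\xi_{r-1}-s$ is linear in $z$;
- $\dot\zeta$ is linear in $(\zeta,\xi_0)$.

Let $x_*$ have $s=1$, $\xi_1=-1$ and all other coordinates zero.

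It suffices to bound $\max_{[T_0,2T_0]}|x|$ from below for every $k$, because we may set $k=0$ after $T$. By continuous dependence on $k\in L^1$, we may assume that $k$ is a polynomial. Then $s$ changes sign finitely often on $[0,2T_0]$. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the sign changes. By (2), a change from positive to negative requires $\xi_0\ge0$.

At $t_j$, multiply the solution by $\pm1$ so that $s\ge0$ on the following interval. We prove by induction that
$$\xi_l(t_j)=-b_l\le0\quad(0\le l<r),\qquad|\zeta(t_j)|\le b_1.\tag{10}$$
This holds for $j=0$. Assume (10), shift $t_j$ to zero, and let $s\ge0$ on $[0,h]$. Below, $M$ denotes constants depending only on $(Z,p,q)$.

Put $\kappa(t)=\ell e^{Zt}p=t^{r-1}/(r-1)!+O(t^r)$. For a functional $\lambda$, put $\varphi_\lambda(t)=\lambda e^{Zt}p/\kappa(t)$. Variation of constants gives
$$\lambda z(h)-\varphi_\lambda(h)\xi_0(h)=\big(\lambda-\varphi_\lambda(h)\ell\big)e^{Zh}z(0)+J_\lambda,\tag{11}$$
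where
$$J_\lambda=\int_0^h\kappa(h-\tau)\big[\varphi_\lambda(h-\tau)-\varphi_\lambda(h)\big]s(\tau)\,d\tau .$$
The component $\xi_{r-1}(0)$ lies along $p$, so it drops out of (11).

Write $(a)_i=a(a-1)\cdots(a-i+1)$, and use the index $i$ for the functional $\xi_i$. For $1\le i<r$, the meromorphic function $\varphi_i(t)=(r-1)_it^{-i}(1+O(t))$ is positive and decreasing for small $t>0$. Hence $J_i\ge0$.

For $l\le r-2$, the free response to a unit initial value of $\xi_l$ has
$$\xi_i(t)=(l)_i\,t^{l-i}/l!+O(t^{r-i}),\qquad\zeta(t)=O(t^{l+1}).$$
The free response to $\zeta(0)$ has $\xi_i=O(t^{r-i})|\zeta(0)|$ and $\zeta(t)=\zeta(0)+O(t)|\zeta(0)|$. Also, $(r-1)_i-(l)_i\ge1$ for $l\le r-2$ and $1\le i<r$. Thus (10) and (11) yield
$$\xi_i(h)-\varphi_i(h)\xi_0(h)\ge(1-Mh)\sum_{l=0}^{r-2}b_l\frac{h^{l-i}}{l!}+J_i,\qquad1\le i<r.\tag{12}$$
Here the contribution of $\zeta(0)$ is absorbed in the term $l=1$, which is present because $r\ge3$.

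Now let $h=h_j:=t_{j+1}-t_j$, so that $\xi_0(h)\ge0$. For small $T_0$, (12) shows that all $\xi_i(h)$ are nonnegative. This is the first part of (10) at $t_{j+1}$.

The functions $\varphi_\zeta$ are analytic at zero and vanish there. Hence $|\varphi_\zeta|\le Mt^2\varphi_1$ and $|\varphi_\zeta'|\le Mt^2|\varphi_1'|$, and so $|J_\zeta|\le Mh^2J_1$. Apply (11) to $\zeta$ and compare each term with (12) for $i=1$. With $a_j=|\xi_1(t_j)|$, we obtain
$$a_{j+1}\ge(1-Mh_j)a_j,\qquad|\zeta(t_{j+1})|\le|\zeta(t_j)|+Mh_ja_{j+1}.$$
Choose $T_0$ with $4MT_0\le1$. Since $\sum h_j\le2T_0$, the first inequality gives $a_i\le2a_{j+1}$ for all $i\le j+1$. Summing the second gives
$$|\zeta(t_{j+1})|\le4MT_0\,a_{j+1}\le a_{j+1}.$$
This completes the induction. As $a_0=1$, it also shows that $a_j\ge\frac12$ for all $j$.

If some $t_j$ lies in $[T_0,2T_0]$, the required lower bound follows. Otherwise, apply (12) with $i=1$ from the last $t_j$ up to $2T_0$. Then $T_0\le h\le2T_0$, and $|\xi_1-\varphi_1(h)\xi_0|\ge\frac14$ at time $2T_0$. Since $\varphi_1(h)\le\varphi_1(T_0)$, this again bounds $|x|$ from below. Hence (a) holds. ∎
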